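# How Many Feedback Nodes Does a Random Grid Need? Sharp Bounds for Approximate Feedback Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate feedback message passing (FMP) treats a few nodes of a Gaussian graphical model exactly and runs loopy belief propagation (LBP) on the rest. Liu, Chandrasekaran, Anandkumar and Willsky tested it on $n$-node grids with independent uniform couplings. They found that $\log n$ feedback nodes, chosen greedily to restore walk-summability, made it converge more often, faster and more accurately than LBP. We prove that on this ensemble none of these advantages persists as $n\to\infty$, however the nodes are chosen, and we determine how many nodes are needed. The correct scale is $K_n=2^{\log n/(2\log\log n)}$, which exceeds every power of $\log n$. Let the diagonal loading lie a fixed fraction $\theta\in(0,1)$ of the way from the validity threshold to the walk-summability threshold. Then restoring walk-summability takes $K_n^{1-\theta+o(1)}$ feedback nodes, and converging $\zeta$ times faster than LBP takes $K_n^{(\zeta-1)\theta+o(1)}$. A selection rule running in nearly linear time attains the first bound, whereas the original greedy rule needs $n/(\log n)^{4+o(1)}$ nodes. A small variance error requires $\Theta(n)$ nodes. The main tool is a three-term tail expansion for the largest eigenvalue of a random grid matrix. The signs of the couplings first appear in its third term.

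## I. Introduction

Inference in a Gaussian graphical model means computing its means and variances from a sparse information matrix. LBP does this approximately by local updates. Its standard convergence guarantee is *walk-summability* [2], which is equivalent to validity of the model on every cover of its graph [3].

Liu et al. [1] proposed to set aside a small group of nodes, called a *pseudo-feedback vertex set* (pseudo-FVS), and to run LBP only on the remainder. Their selection rule is designed to make the remainder walk-summable. The cost grows quadratically with the number of selected nodes, so the usefulness of the method depends on that number. Their experiments on random grids suggested that $O(\log n)$ nodes are enough.

This raises three questions. Does the logarithmic law hold on large grids? If not, what can the best pseudo-FVS of a given size achieve? How far is the greedy rule from that optimum?

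We answer these questions for the ensemble of [1]. Its one free parameter is the diagonal loading, which we describe by a number $\theta$. The model is valid for $\theta>0$ and walk-summable for $\theta>1$. Logarithms are natural, and

$$K_n=2^{\log n/(2\log\log n)} .$$

For fixed $\theta\in(0,1)$, the following hold with probability tending to one.

| Goal | Number of feedback nodes |
|---|---|
| Walk-summable remainder, best selection | $K_n^{1-\theta+o(1)}$ (Corollary 1) |
| Walk-summable remainder, greedy rule of [1] | $n/(\log n)^{4+o(1)}$ (Theorem 3) |
| Convergence $\zeta>1$ times faster than LBP, best selection | $K_n^{(\zeta-1)\theta+o(1)}$ (Theorem 4) |
| Convergence alone | $0$ (Theorem 4) |
| Average variance error below a small constant | $\Theta(n)$ (Proposition 3) |

The scale $K_n$ has a simple origin. The largest eigenvalues come from rare discs of about $v=\log n/(2\log\log n)$ nodes, in which the couplings are close to $\pm1$. Such a disc obstructs walk-summability whatever its signs. It obstructs validity only if its signs are consistent, which has probability about $2^{-v}$. A barely valid model therefore contains about $2^v$ disjoint obstructions to walk-summability.

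Estimates for rare regions of this kind are known as Lifshitz tails. For random potentials, the leading term of the log-probability was found by Donsker and Varadhan [6] and, in a generality that includes uniform disorder, by Biskup and König [7]. Nakamura [8] proved a Lifshitz tail for random magnetic fluxes. Luck and Nieuwenhuizen [9] studied corrections to the leading behavior by nonrigorous methods. We take from this literature the picture of an optimal disc and the use of the Faber–Krahn inequality. The leading term does not suffice here: it has order $v\log v$, while the whole gap between validity and walk-summability lies in a term of order $v$. Theorem 1 determines the log-probability to within $o(v)$.

Our passage from eigenvalues to convergence rates uses the relation between LBP and non-backtracking matrices [10], [11], and a weighted version of a bound of Kotani and Sunada [12]. Other related work concerns learning models with few feedback nodes [4] and worst-case approximation algorithms for lowering a spectral radius by deletions [5]. We know of no earlier rigorous estimate of the pseudo-FVS size for the ensemble of [1].

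Section II gives the background. Section III finds the smallest spectral radius attainable by deleting $k$ nodes. Section IV treats the selection of a pseudo-FVS, and Section V treats convergence and accuracy. Section VI concludes.

## II. Background

### A. The Random Grid Ensemble

Give each edge $e=\{i,j\}$ of $\mathbb Z^2$ an independent weight $A_{ij}=A_{ji}$, uniform on $[-1,1]$. All other entries of $A$ are zero. A bar denotes entrywise absolute value, $A_S$ is the principal submatrix on $S$, and $\rho$ is the spectral radius. The lattice is bipartite, so $\rho(A_S)$ and $\rho(\bar A_S)$ are the largest eigenvalues. Both are nondecreasing in $S$.

Let $\mathcal V$ be a square grid with $n$ nodes. After diagonal loading and normalization, the information matrix of [1] is distributed as

$$J=I-R,\qquad R=A_{\mathcal V}/\lambda .$$

The model is *valid* if $J\succ0$, that is, if $\lambda>\rho(A_{\mathcal V})$. It is *walk-summable* if $\rho(\bar R)<1$. In [1] the loading is required only to make the model valid. We write

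$$\lambda=\rho(A_{\mathcal V})+\theta\,\big(\rho(\bar A_{\mathcal V})-\rho(A_{\mathcal V})\big)$$

with $\theta>0$ fixed. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

The variables $\xi_e=1-|A_{ij}|$ are uniform on $[0,1]$ and independent of the signs. For finitely supported $x$,

$$4\|x\|^2-x^TAx=\sum_e q_e(x),\qquad q_e(x)=x_i^2+x_j^2-2A_{ij}x_ix_j, \tag{1}$$

where the sum runs over all edges of $\mathbb Z^2$. With $\psi_i=|x_i|$,

$$q_e(x)\ \ge\ (\psi_i-\psi_j)^2+2\xi_e\psi_i\psi_j\ \ge\ \xi_e(\psi_i^2+\psi_j^2). \tag{2}$$

The same statements hold for $\bar A$. In that case the first inequality in (2) is an equality when $x\ge0$.

### B. Loopy Belief Propagation and Approximate FMP

Let $\mathcal N(i)$ be the set of neighbors of $i$, and let $h$ be the potential vector. Starting from $\hat J_{i\backslash j}=1$, LBP performs the parallel updates

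$$\hat J_{i\backslash j}\leftarrow1-\sum_{p\in\mathcal N(i)\setminus j}\frac{R_{ip}^2}{\hat J_{p\backslash i}},\qquad
\Delta h_{i\to j}\leftarrow\frac{R_{ij}}{\hat J_{i\backslash j}}\Big(h_i+\sum_{p\in\mathcal N(i)\setminus j}\Delta h_{p\to i}\Big). \tag{3}$$

Its variance estimate is $1/\hat J_i$, where $\hat J_i=1-\sum_{p\in\mathcal N(i)}R_{ip}^2/\hat J_{p\backslash i}$.

Suppose the first recursion converges, and let $B$ be the limiting matrix of the linear part of the second. If $\rho(B)<1$, then LBP converges for every $h$. We measure its speed by the *relaxation time* $1/(1-\rho(B))$. When it is large, this is asymptotically the number of iterations per factor $e$ of error reduction, for worst-case initial $\Delta h$.

A pseudo-FVS is any set $\mathcal F\subseteq\mathcal V$, which may depend on the whole model. Put $\mathcal T=\mathcal V\setminus\mathcal F$. Approximate FMP runs LBP with matrix $J_{\mathcal T}$ and several potential vectors, and we write $\tau(\mathcal F)$ for the relaxation time of these runs. If they converge, then by [1, Theorem 2 and its proof] all means are exact and the average absolute variance error is

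$$\epsilon(\mathcal F)=\frac1n\sum_{i\in\mathcal T}\big|(J_{\mathcal T}^{-1})_{ii}-1/\hat J_i\big|, \tag{4}$$

with $\hat J_i$ computed on $\mathcal T$. Plain LBP is the case $\mathcal F=\emptyset$.

### C. The Principal Eigenfunction of a Disc

Let $\mathbb D$ be the open disc of unit area centered at the origin. We use two classical facts.

1. The lowest Dirichlet eigenvalue of the Laplacian on $\mathbb D$ is simple and equals $\chi=\pi j_0^2$, where $j_0$ is the first positive zero of the Bessel function of order zero. Its $L^2$-normalized eigenfunction $\phi>0$ is smooth up to the boundary and vanishes linearly there. In particular, $c_0=\int_{\mathbb D}\log\phi^2$ is finite.
2. (Pólya–Szegő; see [14].) The symmetric decreasing rearrangement of a nonnegative $g\in H^1(\mathbb R^2)$ has level sets of the same areas as those of $g$, and its Dirichlet integral is at most $\int|\nabla g|^2$.

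## III. The Spectral Radius After Removing Nodes

We first estimate the probability that a small square has spectral radius close to $4$, and then pass to the whole grid. In Sections III-A and III-B, $v\to\infty$ is a real parameter, and

$$L=\log v,\qquad \beta=\frac{2v^2L}{\chi},\qquad t=\frac{1}{\sqrt v\,L^3},\qquad
\Phi(v)=2v\Big(\log\frac{4vL}{\chi}+c_0\Big).$$

### A. A Variational Inequality

**Lemma 1.** *Let $f\ge0$ be Lipschitz and supported in a square of area $O(vL^2)$. Suppose that $\int f^2=1+O(1/v)$ and $E:=\int|\nabla f|^2\le\chi/v$. Let $\Omega=\{f>t\}$. Then, uniformly in $f$, we have $|\Omega|\ge v-o(v)$ and*

$$2\int_\Omega\log(2\beta f^2)-\beta\Big(\frac\chi v-E\Big)\ \ge\ \Phi(v)-o(v). \tag{5}$$

*Proof.* Let $g=(f-t)_+$. Since $\|f-g\|_2=O(t\sqrt vL)$, we have $\|g\|_2^2=1+O(L^{-2})$. Write $|\Omega|=\alpha v$. Rearrange $g$, dilate its support to $\mathbb D$, and normalize it in $L^2$. Call the result $G$. Facts 1 and 2 give

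$$\chi\le\int|\nabla G|^2\le\frac{\alpha vE}{\|g\|_2^2}=:\chi(1+\delta).$$

Thus $\delta\ge0$ and $(1+\delta)/\alpha\le1+O(L^{-2})$. This proves the bound on $|\Omega|$, and it gives $\beta E/(2v)=L(1+\delta)/\alpha+O(1/L)$.

Subtract $\Phi(v)$ from the left side of (5) and divide by $2v$. The result is

$$X=L\,\frac{\delta+(\alpha-1)^2}{\alpha}+(\alpha-1)\log\frac{4L}{\chi}+Y-c_0+O(1/L),\qquad Y=\frac1v\int_\Omega\log(vf^2). \tag{6}$$

We must show that $X\ge-o(1)$, so assume $X<0$. On $\Omega$ we have $vf^2\ge L^{-6}$, so $Y\ge-6\alpha\log L$. Then (6) implies $\delta/\alpha^2+(1-1/\alpha)^2=O(\log L/L)$. Hence

$$\alpha=1+O\big(\sqrt{\log L/L}\big),\qquad \delta=O(\log L/L).$$

The first term of (6) is nonnegative and the second is $o(1)$. It remains to show that $Y\ge c_0-o(1)$.

Expand $G$ in Dirichlet eigenfunctions. Since $\chi$ is simple and $G\ge0$, we get $\|G-\phi\|_2^2=O(\delta)$. Therefore

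$$Z=\{|G-\phi|>L^{-1/4}\}\cup\{\phi<L^{-1/8}\}\subseteq\mathbb D$$

has area $O(L^{-1/8})$, and $G=(1+O(L^{-1/8}))\phi$ outside $Z$. Because $vf^2\ge\max(vg^2,L^{-6})$ on $\Omega$,

$$Y\ge\alpha\int_{\mathbb D}\log\max\Big(\frac{\|g\|_2^2\,G^2}{\alpha},\,L^{-6}\Big)
\ge\alpha\int_{\mathbb D\setminus Z}\log\phi^2-o(1)-O(L^{-1/8}\log L).$$

The right side tends to $c_0$, since $\log\phi^2$ is integrable. ∎

### B. The Upper Tail in a Small Square

**Theorem 1.** *Let $Q$ be an $\ell\times\ell$ square of nodes with $\ell\sim\sqrt v\,L$. Then*

$$\Pr\big[\rho(\bar A_Q)\ge4-\chi/v\big]=e^{-\Phi(v)+o(v)},\qquad
\Pr\big[\rho(A_Q)\ge4-\chi/v\big]=2^{-v}\,e^{-\Phi(v)+o(v)} .$$

*Both estimates remain true if we require the spectral radius to reach $4-\chi/v$ on a connected set $S\subseteq Q$ all of whose edges satisfy $\xi_e\ge\gamma:=1/(vL^2)$.*

*Proof.* Step 1 gives the lower bounds for the restricted events. Steps 2 and 3 give the upper bounds for the unrestricted events.

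*Step 1: Planting a disc.* Put the origin at a central node of $Q$. Let

$$a=v(1+1/L),\qquad S=\mathbb Z^2\cap\sqrt a\,\mathbb D,\qquad \psi_i=a^{-1/2}\phi(i/\sqrt a),$$

with $\psi=0$ outside $S$. The set $S\subseteq Q$ is connected. It has $a+O(\sqrt a)$ nodes and $m=2a+O(\sqrt a)$ edges. Riemann sums give $\|\psi\|^2=1+O(a^{-1/2})$ and $\sum_e(\psi_i-\psi_j)^2=\chi/a+O(a^{-3/2})$. Hence

$$U:=\frac\chi v\|\psi\|^2-\sum_e(\psi_i-\psi_j)^2\sim\frac{\chi}{vL}.$$

By (1) and (2), $\rho(\bar A_S)\ge4-\chi/v$ whenever $\sum_e2\xi_e\psi_i\psi_j\le U$.

Fix $\eta>0$. For the edges of $S$, put $p_e=2\psi_i\psi_j+2\eta/a$. Since $\sum p_e=O(1)$, we have $U':=U-\gamma\sum p_e\sim U$. The sufficient condition above holds throughout the simplex

$$\xi_e\ge\gamma,\qquad\sum_ep_e(\xi_e-\gamma)\le U'.$$

For large $v$ this simplex lies in $[0,1]^m$, because $U'/p_e=O(1/(\eta L))$. Its probability is therefore $U'^m/(m!\prod p_e)$. Let $c_\eta=\int_{\mathbb D}\log(\phi^2+\eta)$. By Stirling's formula, the negative logarithm of this probability is

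$$m\Big(\log\frac{2m}{aU'}-1+c_\eta+o(1)\Big)=2v\Big(\log\frac{4vL}{\chi}+c_\eta+o(1)\Big).$$

Here the factor $1+1/L$ in $m$ has cancelled the term $-1$. Letting $\eta\downarrow0$ gives the lower bound for $\bar A$.

Independently of the $\xi_e$, the matrix $A_S$ is conjugate to $\bar A_S$ by a diagonal sign matrix with probability $2^{|S|-1-m}=2^{-v+o(v)}$. This gives the lower bound for $A$.

*Step 2: Coarse-graining an eigenvector.* Suppose that the spectral radius of $\bar A_Q$, or of $A_Q$, is at least $4-\chi/v$. Let $x$ be a top unit eigenvector, extended by zero, and let $\psi=|x|$. Define $q_e$ using the same matrix. By (1), $\sum_eq_e(x)\le\chi/v$.

Cut every unit cell along its rising diagonal, and let $f$ be the piecewise linear interpolant of $\psi$. Then

$$E=\int|\nabla f|^2=\sum_e(\psi_i-\psi_j)^2 .$$

On a triangle with vertex values $f_1,f_2,f_3$, the integral of $f^2$ is $\frac16\sum f_p^2-\frac1{24}\sum_{p<q}(f_p-f_q)^2$. Each node lies in six triangles, so $\int f^2=1-O(E)$. By (2),

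$$\sum_e2\xi_e\psi_i\psi_j\le\chi/v-E. \tag{7}$$

In particular, Lemma 1 applies to $f$.

Tile the plane by closed square blocks of side $b=\lceil L^2\rceil$ with corners in $\mathbb Z^2$. A block *owns* the bottom and left edges of its $b^2$ cells. Thus different blocks own disjoint sets of $2b^2$ edges.

Call a block *rough* if it contains an edge with $q_e(x)>v^{-3/2}$. There are at most $2\chi\sqrt v$ rough blocks, with total area $O(\sqrt vL^4)$. On any other block, $f$ varies by at most $2b\,v^{-3/4}$.

Let $\mathcal C$ be the set of blocks that meet $\Omega=\{f>t\}$ and are not rough. For $C\in\mathcal C$, let $y_C$ be $\min_Cf$ rounded down to a multiple of $1/v$. For large $v$,

$$t/2\le y_C\le f\le(1+v^{-1/5})\,y_C\quad\text{on }C. \tag{8}$$

Let $W$ be $\chi/v-E$ rounded up to a multiple of $v^{-2}$. By (7),

$$\sum_{C\in\mathcal C}\ \sum_{e\text{ owned by }C}2y_C^2\,\xi_e\le W. \tag{9}$$

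Lemma 1 also yields

$$b^2|\mathcal C|\ge v-o(v),\qquad 2b^2\sum_{C\in\mathcal C}\log(2\beta y_C^2)-\beta W\ge\Phi(v)-o(v). \tag{10}$$

To obtain the second inequality from (5), we make four changes:

- Discarding the rough blocks costs $O(\sqrt vL^5)$, since $f\le1$.
- Replacing $f$ by $y_C$ costs $O(v^{4/5}L^2)$, by (8).
- Integrating over all of $C$ instead of $C\cap\Omega$ can only increase the integral, since $2\beta y_C^2\ge1$.
- Rounding to $W$ costs $O(L)$.

*Step 3: A union bound.* The blocks of $\mathcal C$ belong to a fixed family of $O(v/L^2)$ blocks. The number of possible triples $(\mathcal C,y,W)$ is therefore $v^{O(v/L^2)}=e^{o(v)}$.

Fix a triple that satisfies the deterministic conditions (10). Since $\mathbb Ee^{-z\xi_e}\le1/z$ for $z>0$, Markov's inequality bounds the probability of (9) by

$$e^{\beta W}\prod_{C\in\mathcal C}(2\beta y_C^2)^{-2b^2}\le e^{-\Phi(v)+o(v)}.$$

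Summing over triples gives the upper bound for $\bar A$.

For $A$ there is one more constraint. Every edge in a block $C\in\mathcal C$ has $q_e(x)\le v^{-3/2}<x_i^2+x_j^2$, by (8). Hence $A_{ij}x_ix_j>0$, and the product of the couplings around every cell of $C$ is positive. The signs of these products are independent and uniform, because cell boundaries are linearly independent over $\mathbb F_2$. They are also independent of the $\xi_e$. Each triple thus gains a factor $2^{-b^2|\mathcal C|}\le2^{-v+o(v)}$. ∎

### C. From Small Squares to the Grid

The next lemma is a discrete form of the standard IMS localization formula.

**Lemma 2.** *For every finite $S\subset\mathbb Z^2$ and $M\in\{A,\bar A\}$,*

$$\cos\Big(\frac\pi{\ell+1}\Big)\,\rho(M_S)\le\max_Q\rho(M_{S\cap Q}),$$

*where $Q$ ranges over all $\ell\times\ell$ squares.*

*Proof.* Let $\omega$ be the unit vector proportional to $\sin\frac{\pi p}{\ell+1}\sin\frac{\pi q}{\ell+1}$ on $\{1,\dots,\ell\}^2$ and zero elsewhere. For adjacent $i,j$ we have $\sum_z\omega_{i-z}\omega_{j-z}=\cos\frac\pi{\ell+1}$. Let $x$ be a top unit eigenvector of $M_S$, and put $x^z_i=\omega_{i-z}x_i$. Then

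$$\sum_z\|x^z\|^2=1,\qquad\sum_z(x^z)^TMx^z=\cos\Big(\frac\pi{\ell+1}\Big)\rho(M_S).$$

Each $x^z$ is supported on a set $S\cap Q$, so the claim follows. ∎

Define $v_n$ by $\Phi(v_n)=\log n$. Then $v_n\sim\log n/(2\log\log n)$, so $2^{v_n}=K_n^{1+o(1)}$. From now on,

$$\rho_n=4-\frac\chi{v_n},\qquad w_n=\frac{\chi\log2}{\log n},\qquad\ell=\lceil\sqrt{v_n}\,\log v_n\rceil .$$

Note that $\ell^2=K_n^{o(1)}$ and $\ell^{-2}=o(w_n)$.

**Theorem 2.** *Fix $\kappa\ge0$, and let $k\ge0$ be integers with $k+1=K_n^{\kappa+o(1)}$. Then w.h.p.*

$$\min_{|\mathcal F|\le k}\rho(\bar A_{\mathcal T})=\rho_n-(\kappa+o(1))\,w_n,\qquad
\min_{|\mathcal F|\le k}\rho(A_{\mathcal T})=\rho_n-(1+\kappa+o(1))\,w_n .$$

*Proof.* Fix a real $\sigma$, and define $v$ by $4-\chi/v=\rho_n-\sigma w_n$. Using $\log n\sim2v_n\log v_n$, we find

$$v=v_n-(\sigma+o(1))\frac{v_n\log2}{2\log v_n}.$$

Since $\Phi'(v)\sim2\log v$, it follows that $\Phi(v)=\log n-(\sigma+o(1))\log K_n$. For an $\ell\times\ell$ square $Q$, Theorem 1 now reads

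$$\Pr[\rho(\bar A_Q)\ge\rho_n-\sigma w_n]=\frac{K_n^{\sigma+o(1)}}n,\qquad
\Pr[\rho(A_Q)\ge\rho_n-\sigma w_n]=\frac{K_n^{\sigma-1+o(1)}}n. \tag{11}$$

We treat $\bar A$. The proof for $A$ is the same, with the exponent $\sigma$ replaced by $\sigma-1$.

Let $\sigma>\kappa$, and pack $(1-o(1))n/\ell^2$ disjoint squares into $\mathcal V$. The number of them with $\rho(\bar A_Q)\ge\rho_n-\sigma w_n$ is binomial with mean $K_n^{\sigma+o(1)}$, so it exceeds $k$ w.h.p. Every $\mathcal F$ of size at most $k$ misses one of these squares. Hence $\rho(\bar A_{\mathcal T})\ge\rho_n-\sigma w_n$.

Now let $\sigma<\kappa$, where $\sigma$ may be negative. Let $\mathcal F$ be the union of all sets $Q\cap\mathcal V$ with $\rho(\bar A_{Q\cap\mathcal V})\ge\rho_n-\sigma w_n$. Only $O(n)$ squares meet $\mathcal V$, so (11) gives $\mathbb E|\mathcal F|\le K_n^{\sigma+o(1)}=o(k+1)$. Thus $|\mathcal F|\le k$ w.h.p. By Lemma 2, $\rho(\bar A_{\mathcal T})\le\rho_n-\sigma w_n+O(\ell^{-2})$.

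Letting $\sigma\to\kappa$ from both sides completes the proof. ∎

The case $k=0$ shows that the interval of loadings for which the model is valid but not walk-summable has length $(1+o(1))w_n$. It also shows that w.h.p.

$$\lambda=\rho_n-(1-\theta+o(1))\,w_n\longrightarrow4. \tag{12}$$

## IV. Selecting a Pseudo-FVS

### A. The Optimal Size

The proof of Theorem 2 suggests testing squares instead of single nodes.

> **Selection by squares**
>
> **Input:** the edge-weight matrix $R$. **Output:** a pseudo-FVS $\mathcal F$.
>
> 1. For every $\ell\times\ell$ square $Q$ meeting $\mathcal V$, test whether $\cos\big(\frac\pi{\ell+1}\big)I-\bar R_{Q\cap\mathcal V}$ is positive definite.
> 2. Let $\mathcal F$ be the union of the sets $Q\cap\mathcal V$ that fail the test.

With Cholesky factorizations, this takes $O(n\ell^6)=n(\log n)^{3+o(1)}$ arithmetic operations.

**Corollary 1.** *Fix $\theta\in(0,1)$. W.h.p. the smallest pseudo-FVS with a walk-summable remainder has $K_n^{1-\theta+o(1)}$ nodes. Selection by squares returns a pseudo-FVS with a walk-summable remainder and with $K_n^{1-\theta+o(1)}$ nodes.*

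*Proof.* The remainder is walk-summable exactly when $\rho(\bar A_{\mathcal T})<\lambda$. By Theorem 2 and (12), w.h.p. this is impossible with $K_n^\kappa$ nodes if $\kappa<1-\theta$.

By Lemma 2, selection by squares always leaves a walk-summable remainder. For every $\sigma>1-\theta$, w.h.p. each square that fails the test has $\rho(\bar A_Q)\ge\rho_n-\sigma w_n$. By (11) and Markov's inequality, these squares cover at most $K_n^{\sigma+o(1)}$ nodes. ∎

### B. The Greedy Rule

The rule of [1] repeats two steps. It prunes the tree branches of the current graph, which leaves its 2-core. It then selects and deletes a node with the largest *score* $\sum_j|A_{ij}|$, summed over the current neighbors. We omit the common factor $1/\lambda$.

**Theorem 3.** *Fix $\theta\in(0,1)$. W.h.p. the greedy rule selects $n/(\log n)^{4+o(1)}$ nodes before the remainder becomes walk-summable.*

*Proof.* Fix $\sigma\in(0,1-\theta)$ and define $v$ as in the proof of Theorem 2. Then $\gamma=1/(v\log^2v)=(\log n)^{-1+o(1)}$. Call a node *heavy* if its initial score exceeds $4-\gamma$. Apply the last assertion of Theorem 1 to disjoint squares. Together with (12), it shows that w.h.p. some $S\subseteq\mathcal V$ has $\rho(\bar A_S)>\lambda$ and contains no heavy node.

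Pack $\Omega(n)$ disjoint $3\times3$ squares into $\mathcal V$. Mark a square if its four central edges have $\xi_e<\gamma/4$ and its eight boundary edges have $\xi_e>1/2$. W.h.p. there are $\Omega(n\gamma^4)$ marked squares. In each of them, the center is the only heavy node.

Suppose that only heavy nodes have been selected so far, and that the center of some marked square has not. That square has minimum degree two, so pruning has left it intact and its center retains its initial score. The next selected node is therefore heavy as well. By induction, the first $\Omega(n\gamma^4)$ selected nodes all miss $S$. This proves the lower bound.

For the upper bound, (12) gives $\lambda\ge4-2\chi/v_n$ w.h.p. A node has initial score at least $4-2\chi/v_n$ with probability at most $(2\chi/v_n)^4$. Scores never increase. So w.h.p., after at most $n/(\log n)^{4-o(1)}$ steps, every score in the 2-core of $\mathcal T$ is below $\lambda$.

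At that point put $x_i=2^{-d_i}$, where $d_i$ is the distance in $\mathcal T$ from $i$ to the 2-core. In a component that is a tree, use the distance to an arbitrary root. If $i$ and all its neighbors lie in the 2-core, then $(\bar A_{\mathcal T}x)_i/x_i$ is the score of $i$. At every other node this ratio is at most $7/2<\lambda$. The spectral radius of a nonnegative matrix is at most the largest such ratio, so $\rho(\bar A_{\mathcal T})<\lambda$. ∎

## V. Convergence and Accuracy

Walk-summability is only a sufficient condition for convergence. In this section we show that $K_n$ also governs the actual speed of approximate FMP. We then bound its error.

### A. A Convergence Criterion

Validity and convergence of the variances do not in general imply convergence of the means [13]. The following criterion is enough for large grids.

**Proposition 1.** *Let $J=I-R$ be defined on a graph with degrees at most $d$, where $d\ge2$. If $|R_{ij}|\le r<1/(2\sqrt{d-1})$ for all edges and $\rho(R)<1$, then $\rho(B)<1$ and LBP converges.*

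*Proof.* Put

$$a_*=\tfrac12\Big(1+\sqrt{1-4(d-1)r^2}\Big),\qquad s=r/a_* .$$

The first recursion in (3) preserves the conditions $\hat J_{i\backslash j}\in[a_*,1]$. On this set it contracts the maximum norm by the factor $(d-1)s^2=(1-a_*)/a_*<1$, so it converges. We work at its fixed point.

For $e=\{i,j\}$, let $c_e=R_{ij}/(\hat J_{i\backslash j}\hat J_{j\backslash i})^{1/2}$. Then $|c_e|\le s$ and $\hat J_i=(1-c_e^2)\hat J_{i\backslash j}>0$. Rescaling the message $i\to j$ by $\hat J_j^{-1/2}$ turns $B$ into the map

$$(Bz)_{i\to j}=c_e\sum_{p\in\mathcal N(i)\setminus j}z_{p\to i}.$$

Let $u$ be complex with $0<|u|<1/(s\sqrt{d-1})$. We carry out the usual Ihara–Bass reduction (cf. [10]). With $x_i=\sum_pz_{p\to i}$, the equation $z=uBz$ is equivalent to

$$z_{i\to j}=\frac{uc_ex_i-u^2c_e^2x_j}{1-u^2c_e^2}.$$

Summing over $i$ shows that $1/u$ is an eigenvalue of $B$ if and only if $H(u)$ is singular, where

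$$H(u)_{jj}=1+\sum_{e\ni j}\frac{u^2c_e^2}{1-u^2c_e^2},\qquad H(u)_{ij}=-\frac{uc_e}{1-u^2c_e^2}.$$

Substituting the definition of $c_e$ gives $H(1)=D^{-1/2}(I-R)D^{-1/2}$, with $D=\operatorname{diag}(\hat J_i)$.

Let $\Pi_e^\pm$ be the orthogonal projection onto $\mathbf e_i\mp\mathbf e_j$, and let $g_c(u)=c(1-s^2u^2)/(1-uc)$. Then

$$M(u):=(u^{-1}-s^2u)H(u)=(u^{-1}-s^2u)I+\sum_{e,\pm}g_{\pm c_e}(u)\,\Pi_e^\pm .$$

A direct calculation gives

$$g_c(u)-g_c(u')=(u-u')\Big(s^2-\frac{s^2-c^2}{(1-uc)(1-u'c)}\Big).$$

Since $\sum_{e,\pm}\Pi_e^\pm=\operatorname{diag}(\deg i)$, it follows that $M(u)-M(u')=-(u-u')N(u,u')$, where

$$N(u,u')=\operatorname{diag}\Big(\frac1{uu'}-(\deg i-1)s^2\Big)+\sum_{e,\pm}\frac{(s^2-c_e^2)\,\Pi_e^\pm}{(1\mp uc_e)(1\mp u'c_e)} . \tag{13}$$

If $u'$ is the complex conjugate of $u$, or if $u>0$ and $u'=1$, then

$$N(u,u')\succeq\Big(\frac1{uu'}-(d-1)s^2\Big)I\succ0. \tag{14}$$

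Suppose that $u$ is not real and $M(u)x=0$, and let $u'$ be the conjugate of $u$. Then $M(u')=M(u)^*$, so $x^*N(u,u')x=0$ and hence $x=0$. Thus every eigenvalue of $B$ with modulus above $s\sqrt{d-1}$ is real.

For $0<u\le1$, (14) gives $M(u)\succeq M(1)\succ0$. So $B$ has no eigenvalue in $[1,\infty)$. Replacing $R$ by $-R$ negates $B$ and excludes $(-\infty,-1]$. ∎

### B. The Best Attainable Rate

**Proposition 2.** *Consider any sequence of grid models $R=A_{\mathcal T}/\lambda$ with $|A_{ij}|\le1$ and $\rho(A_{\mathcal T})<\lambda$, in which both $\lambda$ and $\rho(A_{\mathcal T})$ tend to $4$. Then*

$$1-\rho(B)\sim\tfrac12\big(\lambda-\rho(A_{\mathcal T})\big).$$

*Proof.* Use the preceding proof with $d=4$ and $r=1/\lambda$. Then $a_*\to3/4$, $s\to1/3$, and $\hat J_i\ge1-4r^2/a_*\to2/3$. Put $\mu=1-\rho(R)$, which tends to zero. For a real unit vector $y$ and $x=D^{1/2}y$,

$$x^TM(u)x=(1-s^2)\,y^T(I-R)y-(u-1)\,x^TN(u,1)x . \tag{15}$$

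When $u=1+o(1)$, (14) gives $x^TN(u,1)x\ge4/9-o(1)$.

Take $y$ to be a top eigenvector of $R$. Since $1-s^2\to8/9$, the expression (15) is negative at some $u=1+(2+o(1))\mu$. The smallest $u_*>1$ at which $M$ is singular therefore satisfies

$$u_*-1\le(2+o(1))\mu .$$

The spectrum of $B$ is symmetric because the graph is bipartite. Its eigenvalues of modulus above $s\sqrt3$ are real. Hence $\rho(B)=1/u_*$.

For the reverse inequality, choose $y$ so that $M(u_*)x=0$. The matrix $N(u_*,1)$ has bounded norm, so (15) gives $y^T(I-R)y=o(1)$. By (1), $\sum_eq_e(y)=o(1)$.

Fix $\eta\in(0,1)$ and an integer $p\ge1$. Call an edge of $\mathbb Z^2$ *defective* if $\xi_e>\eta$ or if it has an endpoint outside $\mathcal T$. Defective edges satisfy $q_e(y)\ge\eta(y_i^2+y_j^2)$, and all edges satisfy $q_e(y)\ge(|y_i|-|y_j|)^2$. If $i$ is within distance $p$ of a defective edge, following a path to that edge bounds $y_i^2$ by a constant times the sum of $q_e(y)$ over edges within distance $p+1$ of $i$. The constant depends only on $\eta$ and $p$. Such nodes therefore contribute $o(1)$ to $\|y\|^2$.

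Every other node $i$ has degree four. Compare (3) near $i$ with the constant solution $a_*$, using the contraction factor $3s^2\le1/2$. This gives $\hat J_{i\backslash j},\hat J_{j\backslash i}=a_*+O(\eta+2^{-p})$ for all neighbors $j$. Up to an error $O(\eta+2^{-p})+o(1)$, we thus have $\hat J_i=2/3$ and $c_e^2=s^2$ for all $e\ni i$. By (13) and the bound $x^T\Pi_e^\pm x\le x_i^2+x_j^2$,

$$x^TN(u_*,1)x\le4/9+O(\eta+2^{-p})+o(1).$$

Now $y^T(I-R)y\ge\mu$, and $\eta$ and $p$ are arbitrary. So (15) yields $u_*-1\ge(2-o(1))\mu$. Therefore $1-\rho(B)\sim2\mu$, which is the claim. ∎

**Theorem 4.** *Fix $\theta>0$ and $\kappa\ge0$, and let $k+1=K_n^{\kappa+o(1)}$. W.h.p. approximate FMP converges for every pseudo-FVS, including the empty one, and*

$$\min_{|\mathcal F|\le k}\tau(\mathcal F)=\frac{2+o(1)}{(\theta+\kappa)\,\chi\log2}\,\log n .$$

*In particular, the best speed-up over LBP is $1+\kappa/\theta+o(1)$.*

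*Proof.* By (12), $\lambda>2\sqrt3$ w.h.p. Also $\rho(A_{\mathcal T})\le\rho(A_{\mathcal V})<\lambda$ for every $\mathcal T$, so Proposition 1 gives convergence.

By Theorem 2, $\rho(A_{\mathcal T})\to4$ uniformly over $|\mathcal F|\le k$. Proposition 2 therefore applies uniformly to these sets. By Theorem 2 and (12), the largest value of $\lambda-\rho(A_{\mathcal T})$ among them is $(\theta+\kappa+o(1))w_n$. ∎

### C. Lower Bounds for Variance Computation

**Proposition 3.** *There is an absolute constant $c>0$ such that, for fixed $\theta>0$, w.h.p. every pseudo-FVS satisfies*

$$|\epsilon(\mathcal F)-\epsilon(\emptyset)|=O\Big(\frac{|\mathcal F|\log n}{n}\Big),\qquad\text{and}\qquad\epsilon(\mathcal F)\ge c\ \text{ if }\ |\mathcal F|\le cn .$$

*Proof.* Let $k=|\mathcal F|$, and pad $J_{\mathcal T}^{-1}$ with zeros. By block inversion, $J^{-1}-J_{\mathcal T}^{-1}$ is positive semidefinite, has rank at most $k$, and is dominated by $J^{-1}$. By Theorem 2, its trace is at most $k\|J^{-1}\|=O(k\log n)$.

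The LBP variances are bounded. By the contraction property of (3), deleting $\mathcal F$ changes the LBP variance at $i$ by $O(2^{-\operatorname{dist}(i,\mathcal F)})$. On a grid these changes sum to $O(k)$. The first claim now follows from (4).

For the second claim, consider a unit cell whose four couplings exceed $1-\eta$ and whose eight outgoing couplings have magnitude below $\eta$. A 4-cycle with edge weights $1/4$ has exact variance $7/6$ and LBP variance $2/\sqrt3$. If the cell misses $\mathcal F$, then each of its nodes satisfies

$$(J_{\mathcal T}^{-1})_{ii}\ge\tfrac76-O(\eta)-o(1),\qquad 1/\hat J_i=\tfrac2{\sqrt3}+O(\eta)+o(1).$$

The inequality holds because conditioning on the nodes outside the cell cannot increase a variance. The equality follows from the contraction property.

Since $7/6-2/\sqrt3>0.011$, a small fixed $\eta$ makes the error at these nodes exceed $0.01$. Pack $\Omega(n)$ disjoint $4\times4$ squares into $\mathcal V$. Their central cells have the required form independently, with a fixed positive probability. So w.h.p. there are $\Omega(n)$ disjoint such cells, and $\mathcal F$ meets at most $k$ of them. ∎

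**Remarks:**

1. A pseudo-FVS of size $(\log n)^{O(1)}$ has $\kappa=0$. For fixed $\theta\in(0,1)$, it does not restore walk-summability, it changes the relaxation time by a factor $1+o(1)$, and it changes the variance error by $o(1)$.
2. These results are asymptotic and do not conflict with the measurements in [1], where $n\le6400$. Indeed, $K_n<\log n$ throughout $100\le n\le10^{16}$. Also, by Proposition 1, the divergence of LBP observed there is possible only while $\lambda\le2\sqrt3$. Our results rule out extrapolating those measurements to a scaling law.

## VI. Conclusions and Future Directions

On the random grids used to evaluate approximate FMP, feedback nodes begin to matter at the scale $K_n=2^{\log n/(2\log\log n)}$. We found the exact power of $K_n$ needed to restore walk-summability and the exact power needed for a given speed-up. Testing small squares restores walk-summability with the optimal exponent, while the greedy node score overshoots by a factor $n^{1-o(1)}$. No pseudo-FVS of sublinear size makes the average variance error vanish.

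Two questions remain open. Theorem 4 assumes that $\theta$ is fixed, and treating $\theta\to0$ would require control of the spacings between the largest eigenvalues. The scale $K_n$ also depends on the coupling distribution near the ends of its support. It would be useful to know for which distributions a logarithmic pseudo-FVS is the correct order.

## References

[1] Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. S. Willsky, "Feedback message passing for inference in Gaussian graphical models," arXiv:1105.1853, 2011.

[2] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," arXiv:1212.0171, 2012.

[4] Y. Liu and A. S. Willsky, "Learning Gaussian graphical models with observed or latent FVSs," arXiv:1311.2241, 2013.

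[5] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," in *Proc. SIAM Int. Conf. Data Mining*, 2015.

[6] M. D. Donsker and S. R. S. Varadhan, "On the number of distinct sites visited by a random walk," *Comm. Pure Appl. Math.*, vol. 32, 1979.

[7] M. Biskup and W. König, "Long-time tails in the parabolic Anderson model with bounded potential," *Ann. Probab.*, vol. 29, 2001.

[8] S. Nakamura, "Lifshitz tail for 2D discrete Schrödinger operator with random magnetic field," *Ann. Henri Poincaré*, vol. 1, 2000.

[9] J. M. Luck and Th. M. Nieuwenhuizen, "Lifshitz tails and long-time decay in random systems with arbitrary disorder," *J. Stat. Phys.*, vol. 52, 1988.

[10] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[11] J. K. Johnson, V. Y. Chernyak, and M. Chertkov, "Orbit-product representation and correction of Gaussian belief propagation," arXiv:0904.3769, 2009.

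[12] M. Kotani and T. Sunada, "Zeta functions of finite graphs," *J. Math. Sci. Univ. Tokyo*, vol. 7, 2000.

[13] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. American Mathematical Society, 2001.
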